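\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\def\form#1#2{\left\langle #1 | #2 \right\rangle}
\def\pnorm#1#2{\left\| #2 \right\|_{#1}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\def\cc{\mathbf{c}}
\def\dd{\mathbf{d}}
\def\ee{\mathbf{e}}
\def\ff{\mathbf{f}}
\def\pp{\mathbf{p}}
\def\qq{\mathbf{q}}
\def\rr{\mathbf{r}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\ww{\mathbf{w}}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\zz{\mathbf{z}}
\def\AA{\mathbf{A}}
\def\BB{\mathbf{B}}
\def\CC{\mathbf{C}}
\def\DD{\mathbf{D}}
\def\EE{\mathbf{E}}
\def\II{\mathbf{I}}
\def\symP{\mathbb{P}}
\def\PPAD{\ensuremath{\mathbf{PPAD}}}

\begin{document}

\title{A Short Proof of the Approximation and Smoothed\\
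Hardness of Leontief Market Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Huang and Teng on Leontief
exchange economies: finding an equilibrium to inverse-polynomial
accuracy is \PPAD-hard, and, unless $\PPAD\subseteq\mathbf{RP}$,
equilibria cannot be found in smoothed polynomial time under uniform
or Gaussian perturbations. As in the original proof, the only hardness
result assumed is the theorem of Chen, Deng, and Teng on two-person
games. The argument rests on two observations about the economy built
from a game: its normalized prices are almost best responses, and its
normalized utilities are at most twice those prices. For $n\times n$
games with payoffs in $[1,2]$, it turns a market error $\epsilon$ into
a relative Nash error $8\epsilon$, where the original bound was
$O(n\sqrt{\epsilon})$. By a theorem of Rubinstein, it follows that
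Leontief economies have no polynomial-time approximation scheme if the
Exponential Time Hypothesis for \PPAD{} holds.
\end{abstract}

\section{Introduction}

In a \emph{Leontief economy}, every trader wants goods in fixed
proportions. The economy is described by two non-negative matrices
$(\EE,\DD)$, with a row for each good and a column for each trader.
Our economies will have $m$ goods and $m$ traders.
\begin{itemize}
\item Column $\ee_j$ of the \emph{endowment matrix} $\EE$ is the
bundle that trader $j$ owns. The total supply is $\EE\one$.
\item Column $\dd_j\neq\zero$ of the \emph{demand matrix} $\DD$ is the
bundle that gives her one unit of utility. Her utility for a bundle
$\zz$ is the largest $t$ with $t\,\dd_j\leq\zz$.
\end{itemize}
At prices $\ww$, trader $j$ has the \emph{budget} $\form{\ee_j}{\ww}$
and pays the \emph{unit cost} $\form{\dd_j}{\ww}$ for each unit of
utility. Following \cite{DPS,HT}, we call $\ww$ an
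\emph{$\epsilon$-approximate equilibrium} if the traders can be given
bundles such that
\begin{enumerate}
\item each bundle costs at most $1+\epsilon$ times its owner's budget;
\item each trader gets at least $1-\epsilon$ times the utility of any
bundle within her budget;
\item the bundles sum to at most $(1+\epsilon)\EE\one$.
\end{enumerate}
An \emph{equilibrium} is the case $\epsilon=0$. Two questions about
this model were studied by Huang and Teng \cite{HT}.

\begin{question}[Efficient Approximation?]
Does some algorithm find $\epsilon$-approximate equilibria in time
$\mathrm{poly}(m,1/\epsilon)$?
\end{question}

\begin{question}[Efficiency under Noise?]
If the entries of $\EE$ and $\DD$ receive random noise of magnitude
$\sigma$, does some algorithm find equilibria in expected time
$\mathrm{poly}(m,1/\sigma)$, or $\epsilon$-approximate equilibria in
expected time $\mathrm{poly}(m,1/\epsilon,1/\sigma)$?
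\end{question}

They proved that the first answer is no unless
$\PPAD\subseteq\mathbf{P}$, and that the second is no unless
$\PPAD\subseteq\mathbf{RP}$. Their proof starts from the hardness of
approximate Nash equilibria \cite{CDT} and from the encoding of games
as Leontief economies by Codenotti, Saberi, Varadarajan, and Ye
\cite{CSVY,Ye}. The work lies in showing that this encoding tolerates
errors. Huang and Teng bound the total price and the total utility of
each group of traders from both sides. They then split the goods at a
threshold on unsold supply and estimate the contributions of the badly
sold goods one at a time. Both $\epsilon$ and $\sigma$ are carried
through every step, and the resulting Nash error for an $n\times n$
game is $O(n\sqrt{\epsilon}+n^{1.5}\sqrt{\sigma})$.

In this paper, we keep the encoding and replace the analysis. Summing
the budget equations shows that the \emph{prices} of each group of
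goods, read as a mixed strategy, have small regret. The unit costs
within a group differ by a factor of at most two, so the normalized
\emph{utilities} are at most twice the normalized prices. Regret is a
linear function with non-negative coefficients, so the utilities have
at most twice the regret of the prices. This is the whole argument for
approximation (Lemma~\ref{lem:main}). It needs no threshold and no
absolute bounds on prices or utilities.

The smoothed result needs no further reasoning about games. We show
that equilibrium prices of a slightly perturbed copy of the economy
are approximate equilibrium prices of the economy itself
(Lemma~\ref{lem:pert}). Together, the two lemmas give the Nash error
$8\epsilon+32n\sigma$ when no entry moves by more than $\sigma$.

\section{Notations}

Vectors are columns, and inequalities between vectors or matrices hold
entry by entry. We also use the following.
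\begin{itemize}
\item $\one$ and $\II$: the all-ones vector and the identity matrix.
\item $\cc_j$: the $j^{th}$ column of a matrix $\CC$.
\item $\form{\xx}{\yy}$: the inner product $\xx^{\top}\yy$.
\item $\symP^n$: the probability vectors in $\mathbb{R}^n$. Price
vectors are always scaled to lie in $\symP^m$.
\item $\hat{\xx}=\xx/\pnorm{1}{\xx}$: the normalization of a nonzero
vector $\xx\geq\zero$.
\end{itemize}
As in \cite{CDT,HT}, $\mathbf{P}$ and $\mathbf{RP}$ stand for the
search problems solvable in deterministic and in randomized polynomial
time.

\section{Two-Person Games and Their Approximate Equilibria}

Let $(\AA,\BB)$ be the $n\times n$ payoff matrices of a two-person
game.

\begin{definition}[Additive and Relative Approximation]
A pair $\xx,\yy\in\symP^n$ is an \emph{$\epsilon$-approximate Nash
equilibrium} if
\[
\xx^{\top}\AA\yy\geq\max_i(\AA\yy)_i-\epsilon
\quad\mbox{and}\quad
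\xx^{\top}\BB\yy\geq\max_j(\BB^{\top}\xx)_j-\epsilon .
\]
It is an \emph{$\epsilon$-relative Nash equilibrium} if
\[
\xx^{\top}\AA\yy\geq(1-\epsilon)\max_i(\AA\yy)_i
\quad\mbox{and}\quad
\xx^{\top}\BB\yy\geq(1-\epsilon)\max_j(\BB^{\top}\xx)_j .
\]
\end{definition}

\begin{theorem}[Chen--Deng--Teng \cite{CDT}]\label{thm:cdt}
For every constant $c>0$, it is \PPAD-hard to find an
$n^{-c}$-approximate Nash equilibrium of an $n\times n$ game with
rational payoffs in $[0,1]$.
\end{theorem}

Adding $1$ to all payoffs does not change the approximate Nash
equilibria. So \emph{from now on all payoffs lie in $[1,2]$}. An
$\epsilon$-relative Nash equilibrium is then $2\epsilon$-approximate.

\section{Leontief Economies: Hardness of Approximation and Smoothed
Hardness}

This section describes the reduction, states three lemmas about it,
and derives the two theorems. The lemmas are proved in
Section~\ref{sec:analysis}.

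\subsection{Approximate Equilibria as Feasible Pairs}

It helps to keep the budget equations exact and to move all of the
error into the supply constraint.

\begin{definition}[Feasible Pairs]
Let $0\leq\delta<1$. A utility vector $\uu\geq\zero$ and a price
vector $\ww\in\symP^m$ form a \emph{$\delta$-feasible pair} for
$(\EE,\DD)$ if
\[
u_j\form{\dd_j}{\ww}=\form{\ee_j}{\ww}\ \mbox{ for all $j$},
\qquad\mbox{and}\qquad
(1-\delta)\,\DD\uu\leq\EE\one .
\]
\end{definition}

\emph{Every $\epsilon$-approximate equilibrium $\ww$ with
$\epsilon<1/2$ belongs to a $2\epsilon$-feasible pair.} Indeed, all
unit costs are positive, since a trader with unit cost zero could
afford unbounded utility. The best utility that trader $j$ can afford
is therefore $u_j=\form{\ee_j}{\ww}/\form{\dd_j}{\ww}$, and her bundle
is at least $(1-\epsilon)u_j\dd_j$. Summing over the traders gives
$(1-\epsilon)\DD\uu\leq(1+\epsilon)\EE\one$, and
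$(1-\epsilon)/(1+\epsilon)\geq1-2\epsilon$.

\subsection{From Games to Economies}

The economy of Codenotti, Saberi, Varadarajan, and Ye \cite{CSVY} for
the game $(\AA,\BB)$ has $m=2n$ goods and traders. It is $(\II,\CC)$,
where
\[
\CC=\begin{pmatrix}\zero&\AA\\ \BB^{\top}&\zero\end{pmatrix}.
\]
We write $\xx,\yy$ for the two halves of a utility vector $\uu$, and
$\pp,\qq$ for the two halves of a price vector $\ww$.

\begin{lemma}[Feasible Pairs Solve the Game]\label{lem:main}
If $(\uu,\ww)$ is $\delta$-feasible for $(\II,\CC)$, then $\xx$ and
$\yy$ are nonzero, and $(\hat{\xx},\hat{\yy})$ is a $4\delta$-relative
Nash equilibrium of $(\AA,\BB)$.
\end{lemma}

Some Leontief economies have no equilibrium, so we also check that
ours do, even after a perturbation. Call an economy $(\EE,\DD)$
\emph{$\sigma$-close} if all entries of $\EE-\II$ and $\DD-\CC$ lie in
$[-\sigma,\sigma]$.

\begin{lemma}[Existence]\label{lem:exist}
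If $8n\sigma<1/2$, then every $\sigma$-close economy has an
equilibrium. For $0<\epsilon<1/2$, rounding any of its equilibria
within $\symP^{2n}$ to $O(\log(n/\epsilon))$ bits per price gives an
$\epsilon$-approximate equilibrium.
\end{lemma}

We can now prove the first theorem of Huang and Teng
\cite[Theorem 4.2]{HT}.

\begin{theorem}[Hardness of Approximation]\label{thm:approx}
For every constant $c>0$, it is \PPAD-hard to find an
$m^{-c}$-approximate equilibrium of a Leontief economy with $m$ goods
and $m$ traders, even among economies that have an equilibrium. In
particular, unless $\PPAD\subseteq\mathbf{P}$, no algorithm finds
$\epsilon$-approximate equilibria in time
$\mathrm{poly}(m,1/\epsilon)$.
\end{theorem}

\begin{proof}
Games of bounded size can be solved exactly by enumerating supports,
so let $n$ be large. The economy $(\II,\CC)$ has an equilibrium by
Lemma~\ref{lem:exist}. Given an $\epsilon$-approximate equilibrium
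$\ww$ with $\epsilon=(2n)^{-c}$, compute $u_j=w_j/\form{\cc_j}{\ww}$.
The pair $(\uu,\ww)$ is $2\epsilon$-feasible. By Lemma~\ref{lem:main},
$(\hat{\xx},\hat{\yy})$ is an $8\epsilon$-relative, and hence
$16\epsilon$-approximate, Nash equilibrium. Since
$16\epsilon\leq n^{-c/2}$, Theorem~\ref{thm:cdt} applies.
\end{proof}

\subsection{Perturbed Economies and Smoothed Complexity}

A \emph{perturbation of magnitude $\sigma$} adds independent noise to
every entry of both matrices, and then replaces negative entries by
zero. The noise is either uniform on $[-\sigma,\sigma]$ or Gaussian
with mean $0$ and variance $\sigma^2$. The \emph{smoothed time} of an
algorithm \cite{ST,HT} is its expected running time on the perturbed
economy, maximized over all $m\times m$ starting economies with
endowments in $[0,1]$ and demands in $[0,2]$. The algorithm has to be
correct only on inputs that have an equilibrium.\footnote{As in
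\cite{HT}, we let algorithms operate on the perturbed entries. Our
proof uses only a bound on the second moment of the noise, so it
applies equally to noise truncated to polynomially many bits. By
Lemma~\ref{lem:exist}, an exact algorithm need only report the leading
bits of its prices.}

\begin{lemma}[Removing a Perturbation]\label{lem:pert}
Let $(\vv,\ww)$ be $\delta$-feasible for a $\sigma$-close economy,
where $\delta+8n\sigma\leq1/2$. Then $\form{\cc_j}{\ww}\geq1/4$ for
all $j$. Moreover, with $u_j=w_j/\form{\cc_j}{\ww}$, the pair
$(\uu,\ww)$ is $(\delta+8n\sigma)$-feasible for $(\II,\CC)$.
\end{lemma}

Taking $\delta=2\epsilon$ and then applying Lemma~\ref{lem:main} gives
the following.

\begin{corollary}[Linear Loss]\label{cor:linear}
Let $\epsilon+4n\sigma\leq1/4$. From an $\epsilon$-approximate
equilibrium of any $\sigma$-close economy, one can compute an
$(8\epsilon+32n\sigma)$-relative Nash equilibrium of $(\AA,\BB)$ in
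polynomial time.
\end{corollary}

The second theorem \cite[Theorem 4.5]{HT} follows by using the
perturbation as a randomized reduction, an idea from
\cite{STSurvey} that is also used in \cite{CDT,HT}.

\begin{theorem}[Smoothed Hardness]\label{thm:smoothed}
Suppose $\PPAD\not\subseteq\mathbf{RP}$. Under either uniform or
Gaussian perturbations, no algorithm finds $\epsilon$-approximate
equilibria of Leontief economies in smoothed time
$\mathrm{poly}(m,1/\epsilon,1/\sigma)$. In particular, none finds
equilibria in smoothed time $\mathrm{poly}(m,1/\sigma)$.
\end{theorem}

\begin{proof}
Suppose such an algorithm exists, and take a game with $n\geq80$. Set
$\epsilon=n^{-2}$ and $\sigma=n^{-5}$, and let $T=\mathrm{poly}(n)$
bound the smoothed time for these parameters. Perturb $(\II,\CC)$ and
run the algorithm for $4T$ steps. By Markov's inequality, it fails to
finish with probability at most $1/4$.

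In both models, each of the $8n^2$ noise variables has second moment
at most $\sigma^2$. By Chebyshev's inequality, the probability that
one of them exceeds $n^{-3}$ in absolute value is at most
$8n^2\cdot n^{-4}\leq1/4$. Replacing a negative entry by zero only
moves it closer to its original value.

So with probability at least $1/2$, the algorithm finishes and the
economy is $n^{-3}$-close. In that case an equilibrium exists by
Lemma~\ref{lem:exist}, and the output is correct.
Corollary~\ref{cor:linear} turns it into a $40n^{-2}$-relative, and
hence $(1/n)$-approximate, Nash equilibrium. This last property can be
checked in polynomial time. Theorem~\ref{thm:cdt} now gives
$\PPAD\subseteq\mathbf{RP}$.
\end{proof}

\section{Analysis of the Reduction}\label{sec:analysis}

Throughout this section, $P=\pnorm{1}{\pp}$ and $Q=\pnorm{1}{\qq}$, so
that $P+Q=1$. In the economy $(\II,\CC)$, the unit costs of the two
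groups of traders are $\BB\qq$ and $\AA^{\top}\pp$. The demands for
the two groups of goods are $\AA\yy$ and $\BB^{\top}\xx$. Exchanging
$(\xx,\pp,\AA)$ with $(\yy,\qq,\BB^{\top})$ swaps the two groups, so
it suffices to argue for one of them.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The budget equations of the first group and their sum are
\begin{equation}\label{eqn:budget}
x_i\,(\BB\qq)_i=p_i
\qquad\mbox{and}\qquad
\xx^{\top}\BB\qq=P .
\end{equation}
Likewise, $\pp^{\top}\AA\yy=Q$. If one of $P,Q$ were zero, the other
would be too. So both are positive, and $\xx,\yy\neq\zero$. Let
\[
\rr=\one-\frac{\AA\yy}{\pnorm{\infty}{\AA\yy}}\ \geq\ \zero
\]
list the relative regrets of the rows against $\hat{\yy}$. We must
show that $\form{\hat{\xx}}{\rr}\leq4\delta$.

\emph{The prices have small regret.} By feasibility, all entries of
$\AA\yy$ and $\BB^{\top}\xx$ are at most $1/(1-\delta)$. Thus
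$P=\xx^{\top}\BB\qq\leq Q/(1-\delta)$, and
\[
\form{\hat{\pp}}{\rr}
=1-\frac{Q}{P}\cdot\frac{1}{\pnorm{\infty}{\AA\yy}}
\leq1-(1-\delta)^2\leq2\delta .
\]

\emph{The prices dominate the utilities.} Since
$Q\leq(\BB\qq)_i\leq2Q$, Equation~(\ref{eqn:budget}) gives
$\xx\leq\pp/Q$ and $\pnorm{1}{\xx}\geq P/(2Q)$. Hence
$\hat{\xx}\leq2\hat{\pp}$, and
$\form{\hat{\xx}}{\rr}\leq2\form{\hat{\pp}}{\rr}\leq4\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Let $(\EE,\DD)$ be the $\sigma$-close economy. Its entries are
non-negative, and the nonzero entries of $\II$ and $\CC$ are at least
$1$. So $\EE\geq(1-\sigma)\II$ and $\DD\geq(1-\sigma)\CC$. Also,
$\EE\one\leq(1+2n\sigma)\one$ and
$\form{\dd_j}{\ww}\leq\form{\cc_j}{\ww}+\sigma$. With
$\zz=\vv/(1-\sigma)$, the feasibility of $(\vv,\ww)$ therefore gives
\begin{equation}\label{eqn:z}
w_j\leq z_j\left(\form{\cc_j}{\ww}+\sigma\right)
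\qquad\mbox{and}\qquad
\CC\zz\leq K\one,
\end{equation}
where
\[
\frac1K=\frac{(1-\delta)(1-\sigma)^2}{1+2n\sigma}
\geq1-\delta-4n\sigma\geq\frac12 .
\]

Let $\zz'$ be the first half of $\zz$. Then
$\BB^{\top}\zz'\leq2\cdot\one$, and so $\pnorm{1}{\zz'}\leq2$. Summing
the first inequality of (\ref{eqn:z}) over $j\leq n$ yields
\[
1-Q=P\leq\form{\BB^{\top}\zz'}{\qq}+\sigma\pnorm{1}{\zz'}
\leq2Q+2\sigma .
\]
As $\sigma\leq1/16$, we get $Q\geq1/4$, and symmetrically $P\geq1/4$.
Hence $\form{\cc_j}{\ww}\geq\min(P,Q)\geq1/4$ for all $j$.

Dividing the first inequality of (\ref{eqn:z}) by $\form{\cc_j}{\ww}$
now gives $\uu\leq(1+4\sigma)\zz$. So $\CC\uu\leq(1+4\sigma)K\one$,
and the reciprocal of $(1+4\sigma)K$ is at least $1-\delta-8n\sigma$.
\end{proof}

The remaining proof is the textbook fixed-point argument for Walrasian
equilibria (see \cite[Chapter 17]{Varian}), followed by a limit.

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
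Add $\tau>0$ to every entry of $\DD$, where $8n(\sigma+\tau)\leq1/2$.
All unit costs are now at least $\tau$. So the excess $\ff(\ww)$ of
optimal demand over supply is continuous on $\symP^{2n}$, and
$\form{\ww}{\ff(\ww)}=0$ because all budgets are spent. Let
$\ff^+=\max(\ff,\zero)$. By Brouwer's theorem, the map sending $\ww$
to the normalization of $\ww+\ff^+(\ww)$ has a fixed point
$\ww_\tau$. There $\ff^+$ is a multiple of $\ww_\tau$, so
$\pnorm{2}{\ff^+}^2=\form{\ff^+}{\ff}=0$. Thus $\ww_\tau$ is an
equilibrium of the modified economy.

By Lemma~\ref{lem:pert},
$\form{\dd_j}{\ww_\tau}\geq(1-\sigma)\form{\cc_j}{\ww_\tau}\geq1/5$.
The unit costs thus stay away from zero as $\tau\to0$. By continuity,
any limit point of $\ww_\tau$ is an equilibrium of $(\EE,\DD)$.

The same bound $1/5$ holds at every equilibrium of $(\EE,\DD)$. Moving
the prices by a small $\eta$ in the $1$-norm therefore changes each
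optimal utility by $O(\eta)$, and the demand for each good by
$O(n\eta)$. Every supply is at least $1/2$, so the claim about
rounding follows.
\end{proof}

\section{Remarks and Open Questions}

\subsection{Relation to Earlier Work}

For exact equilibria, Codenotti et al.\ \cite{CSVY} use the fact that
a trader has positive utility only if her good has a positive price,
in which case it sells out. The inequality $\hat{\xx}\leq2\hat{\pp}$
is a quantitative form of the first of these implications.

Huang and Teng also bound $x_i$ in terms of $p_i$, and our step
$P,Q\geq1/4$ is a crude form of their Property~1. They apply their
bound separately to each good whose unsold supply exceeds a threshold,
which costs a square root and a factor of $n$. Taking a single inner
product with the regret vector replaces their Properties~2 and~3 and
their concluding estimate.

Two of their conventions differ from ours, and neither affects the
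order of the bound in Corollary~\ref{cor:linear}. First, they keep the
supply at $\one$ after perturbing $\EE$. The proof of
Lemma~\ref{lem:pert} uses only that the supply is at most
$(1+2n\sigma)\one$, so it covers this case. Second, they read the
strategies from a reported utility vector $\tilde{\uu}$ with
$|\tilde{u}_j-v_j|\leq\epsilon v_j$, where $\vv$ lists the optimal
utilities in the perturbed economy. Since
$1/4\leq\form{\cc_j}{\ww}\leq2$ and $P,Q\geq1/4$, we have
$|v_j-u_j|=O(\sigma)$, and each half of $\uu$ has $1$-norm between
$1/8$ and $4$. Their strategies are therefore within
$O(\epsilon+n\sigma)$ of ours in the $1$-norm, and form an
$O(\epsilon+n\sigma)$-relative Nash equilibrium.

The later hardness proofs that we know for markets with Leontief
traders use gadget constructions and establish different statements.
Chen, Paparas, and Yannakakis \cite{CPY} treat markets that mix linear
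traders with traders from a non-monotone family, such as the Leontief
family. Rubinstein \cite{RubInapprox} obtains constant
inapproximability for such mixed markets when every good must nearly
clear from both sides. Garg, Mehta, Vazirani, and Yazdanbod
\cite{GMVY} prove that exact Leontief equilibria are
$\mathbf{FIXP}$-hard.

\subsection{Constant Accuracy and Constant Perturbations}

Huang and Teng conjectured that $\epsilon$-approximate equilibria can
be found in time $O(m^{k+\epsilon^{-c}})$ for some constants $k$ and
$c$. Because Lemma~\ref{lem:main} loses no factor of $n$, it gives
evidence against this conjecture.

The \emph{Exponential Time Hypothesis for} \PPAD{} says that
\textsc{End-of-a-Line} instances of size $s$ require time
$2^{\tilde{\Omega}(s)}$. Rubinstein \cite[Theorem 1.2]{Rub} proved
that, for some constant $\epsilon_0>0$, this hypothesis implies that
finding $\epsilon_0$-approximate Nash equilibria of $n\times n$ games
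with payoffs in $[0,1]$ requires time $n^{\log^{1-o(1)}n}$. The proof
of Theorem~\ref{thm:approx}, with $\epsilon=\epsilon_0/16$, transfers
this bound to markets.

\begin{corollary}[Conditionally, No PTAS]
Assume the Exponential Time Hypothesis for \PPAD. Then, for some
constant $\epsilon>0$, finding $\epsilon$-approximate equilibria of
Leontief economies with $m$ goods and $m$ traders requires time
$m^{\log^{1-o(1)}m}$.
\end{corollary}

Their second conjecture concerns perturbations of constant magnitude,
and our argument does not reach it. Once $n\sigma$ is large, the noise
adds more of each good than the economy $(\II,\CC)$ contained.

\begin{question}[Constant Noise?]
For fixed $\sigma>0$, can equilibria of Leontief economies be found in
smoothed time polynomial in $m$?
\end{question}

\end{document}
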